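# A note on uniform error bounds for monotone rearrangement estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neumeyer (2005) bounded the uniform error of the plain and the kernel-smoothed rearrangement of an arbitrary estimator of an increasing function $g$ on $[0,1]$. We treat both by one comparison of quantiles and write the smoothing bias as a difference $Eg(X)-g(EX)$. The kernel is never differentiated. If $g$ is right-continuous, the plain version does not increase the uniform error $\varepsilon$ of the initial estimator. Suppose further that $g''$ is bounded, $g'$ is bounded away from zero, and the kernel is a symmetric, compactly supported density with bandwidth $a\to0$. Then the smoothed version has error at most $\varepsilon+O(a^2)$ outside boundary zones of width $O(a)$. Neumeyer's bound for the whole interval is false in general: we prove that it holds if and only if $a^{4/3}=O(\varepsilon)$. After a boundary correction, the bound $\varepsilon+O(a^2)$ holds on the whole interval without this restriction.

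MSC 2020: 62G05

KEYWORDS: boundary effect, kernel method, monotone rearrangement, quantile function, uniform convergence

## 1 Introduction

An estimator $\hat g$ of an increasing function $g:[0,1]\to\mathbb R$ can be made monotone by sorting its values. Dette, Neumeyer and Pilz (2006) introduced a kernel-smoothed form of this operation for regression estimators. Neumeyer (2005) studied the plain version $\hat g_I$ and the smoothed version $\hat g_{SI}$, with bandwidth $a$, for arbitrary $\hat g$. With $\varepsilon=\|\hat g-g\|_\infty$, her main result, Theorem 3.1, states that

$$\|\hat g_I-g\|_\infty\le c\,\varepsilon \tag{1.1}$$

and, for twice differentiable $g$ with $g''$ bounded and $g'$ bounded away from zero,

$$\|\hat g_{SI}-g\|_\infty\le c\,R,\qquad R=\varepsilon+\frac{\varepsilon^2}{a}+\frac{\varepsilon^3}{a^3}+a^2. \tag{1.2}$$

We refer throughout to the technical report; we have not compared the journal version of 2007.

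For the plain rearrangement a short argument is known. The operation preserves order and commutes with adding constants, so it does not expand the supremum norm; see Anevski and Fougères (2019, Lemma 3 and Theorem 1) and, for the general principle, Crandall and Tartar (1980). Chernozhukov, Fernández-Val and Galichon (2009) obtain the same property in all $L^p$-norms from an inequality of Lorentz. Our proof of (1.1) is the Anevski–Fougères argument, adapted to the truncation in Neumeyer's definition, and we claim no new idea there.

The simplification concerns (1.2), for which we know of no proof simpler than the original. That proof expands the integrated kernel to third order, estimates a bias integral by substitution and partial integration, and then transfers the resulting bound from $g^{-1}$ to $g$. We avoid all three steps. Kernel smoothing amounts, as is well known, to adding independent noise. Hence $\hat g_I$ and $\hat g_{SI}$ are both truncated quantile functions, and a single comparison covers them. For the bias at $z$ we then use a random variable $X$ whose mean is exactly $z$ and whose variance is $O(a^2)$. The terms $\varepsilon^2/a$ and $\varepsilon^3/a^3$ never arise.

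Neither inequality is true exactly as stated, so neither can be proved without qualification. Both can fail for $\hat g=g$.

* For $g(x)=I\{x>1/2\}$ one finds $\hat g_I(1/2)=1\ne g(1/2)$. Inequality (1.1) needs right-continuity of $g$, which is a matter of convention.
* For $g(x)=x$, $a<1$ and a kernel $k$ supported in $[-1,1]$, put $\kappa=\int_0^1vk(v)\,dv>0$. The smoothed inverse $\Psi(g)$ defined below satisfies $\Psi(g)(y)>\Psi(g)(0)=\kappa a$ for $y>0$. Therefore $\hat g_{SI}(\kappa a)=0$. The error is at least $\kappa a$, whereas $R=a^2$.

The gap lies in the proof of Neumeyer's Proposition 4.1, where $g^{-1}$ is expanded on $[y-a,y+a]$ even if this interval leaves the range of $g$. Boundary effects of the smoothed rearrangement have been noticed before; Luo and Wu (2023), for example, remove neighbourhoods of the endpoints to avoid them.

We prove (1.1) with $c=1$ for right-continuous $g$, and we prove (1.2) in every case in which it is true. We also obtain a sharper form of (1.2), valid for all bandwidths, in two settings: away from the endpoints for $\hat g_{SI}$, and on all of $[0,1]$ for a corrected estimator. Section 2 introduces the estimators, Section 3 states the results, and Section 4 contains the proofs, which use no external result beyond elementary calculus and probability.

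## 2 Monotone modifications as truncated quantile functions

Increasing always means nondecreasing. Let $g:[0,1]\to\mathbb R$ be increasing and $\hat g:[0,1]\to\mathbb R$ measurable, with $\varepsilon=\sup_{x\in[0,1]}|\hat g(x)-g(x)|<\infty$. Let $k$ be a symmetric density vanishing outside $[-1,1]$, with distribution function $K$. Any compact support can be reduced to this case by rescaling $k$ and the bandwidth $a>0$. Put

$$\Phi(\hat g)(y)=\int_0^1I\{\hat g(x)\le y\}\,dx,\qquad \Psi(\hat g)(y)=\int_0^1K\Big(\frac{y-\hat g(x)}{a}\Big)\,dx .$$

Written out as in Sections 4.1 and 4.2 of Neumeyer (2005), the estimators at $z\in[0,1]$ are

$$\hat g_I(z)=\hat g(0)+\int_{\hat g(0)}^{\hat g(1)}I\{\Phi(\hat g)(y)\le z\}\,dy,\qquad \hat g_{SI}(z)=\hat g(0)+\int_{\hat g(0)}^{\hat g(1)}I\{\Psi(\hat g)(y)\le z\}\,dy .$$

If $\hat g(0)>\hat g(1)$, the integrals are oriented. In that case we only use that the estimators take values in $[\hat g(1),\hat g(0)]$, so any constant from this interval would serve as well.

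Let $U$ be uniform on $[0,1]$ and let $V$ be independent of $U$ with density $k$. The symbols $P$ and $E$ refer to $(U,V)$ only, the data being held fixed. For bounded measurable $f$ and $b\ge0$ define

$$F_{f,b}(y)=P\big(f(U)+bV\le y\big),\qquad q_{f,b}(z)=\sup\{y:F_{f,b}(y)\le z\},$$

$$C_f(t)=f(0)+\int_{f(0)}^{f(1)}I\{y\le t\}\,dy .$$

The quantile $q_{f,b}(z)$ is finite for $0\le z<1$. At $z=1$ it equals $\infty$, and $C_f(\infty)=f(1)$. The value $C_f(t)$ always lies between $f(0)$ and $f(1)$. If $f(0)\le f(1)$, it is the median of $f(0)$, $t$ and $f(1)$. Because $\Phi(\hat g)=F_{\hat g,0}$ and $\Psi(\hat g)=F_{\hat g,a}$, we have

$$\hat g_I(z)=C_{\hat g}\big(q_{\hat g,0}(z)\big),\qquad \hat g_{SI}(z)=C_{\hat g}\big(q_{\hat g,a}(z)\big). \tag{2.1}$$

Our boundary correction smooths the indicator in $C_{\hat g}$ with the same kernel:

$$\hat g_{SC}(z)=\hat g(0)+\int_{\hat g(0)}^{\hat g(1)}K\Big(\frac{q_{\hat g,a}(z)-y}{a}\Big)\,dy=E\,C_{\hat g}\big(q_{\hat g,a}(z)-aV\big). \tag{2.2}$$

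Like the other two estimators, $\hat g_{SC}$ is increasing when $\hat g(0)\le\hat g(1)$. Since $EV=0$, it coincides with $\hat g_{SI}$ wherever $\hat g(0)+a\le\hat g_{SI}(z)\le\hat g(1)-a$.

The discrete versions $\hat g_{I,d}$, $\hat g_{SI,d}$ and $\hat g_{SC,d}$ arise when the integrals defining $\Phi$ and $\Psi$ are replaced by averages over $x=1/N,\dots,N/N$.

## 3 Main results and applications

Write $g_+(z)=g(z+)$ for $z<1$ and $g_+(1)=g(1)$. Thus $g_+=g$ if $g$ is right-continuous. Recall that $\kappa=\int_0^1vk(v)\,dv$.

**Theorem 3.1** *Let $g$, $\hat g$, $k$ and $a$ be as in Section 2.*

**(a)** *We have*

$$\|\hat g_I-g_+\|_\infty\le\varepsilon,\qquad \|\hat g_{SI}-g_+\|_\infty\le\varepsilon+a .$$

**(b)** *Let $g$ be twice differentiable with $g'\ge m>0$ and $|g''|\le M$, and put $B=\frac{M}{2m^2}\int v^2k(v)\,dv$. Then*

$$\|\hat g_{SC}-g\|_\infty\le\varepsilon+Ba^2, \tag{3.1}$$

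$$|\hat g_{SI}(z)-g(z)|\le\varepsilon+Ba^2\quad\text{if } g(0)+2a\le g(z)\le g(1)-2a, \tag{3.2}$$

$$\big|\,\|\hat g_{SI}-g\|_\infty-\kappa a\,\big|\le\varepsilon+Ba^2\quad\text{if } a<g(1)-g(0). \tag{3.3}$$

Part (a) gives (1.1) with $c=1$ for right-continuous $g$. Taking $\hat g=g$ in it shows that (1.1) fails for every other increasing $g$.

In part (b), the bound $\varepsilon+Ba^2$ is at most $\max(1,B)\,R$, and (3.2) applies in particular on $[2a/m,\,1-2a/m]$. The two derivatives of $k$ assumed by Neumeyer are not needed. Relation (3.3) determines the uniform error of the uncorrected estimator up to $\varepsilon+Ba^2$, and so settles when (1.2) holds.

**Corollary 3.2** *Fix $g$ and $k$ as in Theorem 3.1 (b). Consider any sequence of functions $\hat g=\hat g_n$ with errors $\varepsilon_n$ and bandwidths $a_n\to0$, and let $R_n$ be defined by (1.2). Then*

$$\|\hat g_{SI}-g\|_\infty=O(R_n)\quad\text{if and only if}\quad a_n^{4/3}=O(\varepsilon_n).$$

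The discrete versions need no separate analysis.

**Theorem 3.3** *Let $g$ be Lipschitz continuous with constant $L$. Then each part of Theorem 3.1 holds, under its own assumptions, for the discrete versions, with $\varepsilon+L/N$ in place of $\varepsilon$.*

To apply these results, suppose that $\|\hat g-g\|_\infty=O(c_n)$ almost surely or in probability, and that $a_n\to0$ and $c_n$ are deterministic. The following statements hold in the same mode of convergence. For right-continuous $g$, the estimator $\hat g_I$ has rate $c_n$, and so has $\hat g_{SI}$ if $a_n=O(c_n)$. Under the assumptions of part (b), relation (3.3) shows that this condition on $a_n$ is also necessary. Under the same assumptions, $a_n^2=O(c_n)$ suffices for $\hat g_{SC}$ on $[0,1]$ and for $\hat g_{SI}$ on $[2a_n/m,\,1-2a_n/m]$. No lower bound on the bandwidth is required.

As an illustration, take $g$ as in part (b), an initial estimator with uniform rate $c_n=n^{-2/5}(\log n)^{1/2}$ on $[0,1]$, and the bandwidth $a_n=n^{-1/5}$ suggested by Neumeyer for this rate. Then $\hat g_{SI}$ has uniform error $(\kappa+o(1))\,n^{-1/5}$, while $\hat g_{SC}$ keeps the rate $c_n$.

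## 4 Proofs

### 4.1 Proof of Theorem 3.1 (a).

The initial estimator enters the proofs only through the following comparison.

**Proposition 4.1** *For $b,b'\ge0$, $z\in[0,1]$ and $t\in\mathbb R$,*

$$\big|C_{\hat g}\big(q_{\hat g,b}(z)-t\big)-C_g\big(q_{g,b'}(z)-t\big)\big|\le\delta:=\varepsilon+|b-b'| .$$

**Proof of Proposition 4.1.** For $z=1$ the two terms are $\hat g(1)$ and $g(1)$, so let $z<1$. The variables $\hat g(U)+bV$ and $g(U)+b'V$ differ by at most $\delta$. Hence $F_{g,b'}(y-\delta)\le F_{\hat g,b}(y)\le F_{g,b'}(y+\delta)$ for all $y$, and the two quantiles differ by at most $\delta$.

If $\hat g(0)\le\hat g(1)$, we are comparing the medians of two triples whose corresponding entries differ by at most $\delta$. The medians then differ by at most $\delta$. Otherwise the first term lies in $[\hat g(1),\hat g(0)]\subset[g(1)-\varepsilon,\,g(0)+\varepsilon]$ and the second in $[g(0),g(1)]$, so they differ by at most $\varepsilon$. □

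**Proof of Theorem 3.1 (a).** Let $z<1$. The set $\{x:g(x)\le y\}$ is contained in $[0,z]$ if $y<g(z+)$, and contains $[0,z']$ for some $z'>z$ if $y>g(z+)$. Thus $q_{g,0}(z)=g(z+)$, and $C_g(q_{g,0}(z))=g_+(z)$. The last identity also holds at $z=1$. In view of (2.1), the claims are Proposition 4.1 with $b'=t=0$ and $b\in\{0,a\}$. □

### 4.2 Proof of Theorem 3.1 (b).

For $z\in[0,1]$ write $q=q_{g,a}(z)$.

**Proposition 4.2** *Under the assumptions of Theorem 3.1 (b),*

$$|E\,C_g(q-aV)-g(z)|\le Ba^2 .$$

**Proof of Proposition 4.2.** For $z=1$ the left side vanishes, so let $z<1$. The function $G=F_{g,0}$ equals $g^{-1}$ on $[g(0),g(1)]$ and is constant on either side of this interval. So $G$ has Lipschitz constant $1/m$, and $g\circ G=C_g$. Put $X=G(q-aV)$. The distribution function $F_{g,a}(y)=E\,G(y-aV)$ is continuous, and therefore

$$EX=F_{g,a}(q)=z,\qquad \operatorname{Var}X\le E\big(X-G(q)\big)^2\le\frac{a^2EV^2}{m^2}.$$

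In Taylor's formula for $g(X)$ at $z$ the linear term has mean zero, so

$$|E\,C_g(q-aV)-g(z)|=|Eg(X)-g(EX)|\le\tfrac M2\operatorname{Var}X\le Ba^2. \qquad\square$$

**Proof of Theorem 3.1 (b).** Apply Proposition 4.1 with $b=b'=a$ and $t=aV$, and take expectations. By (2.2) and Proposition 4.2 this gives (3.1). Taking $t=0$ instead gives

$$|\hat g_{SI}(z)-g(z)-\beta(q)|\le\varepsilon+Ba^2,\qquad \beta(q)=E\big[C_g(q)-C_g(q-aV)\big]. \tag{4.1}$$

It remains to evaluate $\beta$.

Let $z$ be as in (3.2). Part (a) with $\hat g=g$ gives $|C_g(q)-g(z)|\le a$, so $q\in[g(0)+a,\,g(1)-a]$. Then $C_g$ is the identity on $[q-a,q+a]$, and $\beta(q)=aEV=0$. This proves (3.2).

For (3.3) put $V^\pm=\max(\pm V,0)$, so that $EV^+=EV^-=\kappa$. As $C_g$ is increasing with Lipschitz constant $1$, the bracket in (4.1) lies between $-aV^-$ and $aV^+$. Hence $|\beta(q)|\le\kappa a$ for every $z$.

This bound is attained at $z=F_{g,a}(g(0))$. Indeed, on $\{V\le0\}$ we have $g(0)\le g(0)-aV<g(1)$, and so $G(y-aV)>G(g(0)-aV)$ for $y>g(0)$. Thus $F_{g,a}(y)>z$ for all $y>g(0)$, that is, $q=g(0)$. The bracket then equals $-aV^-$, and $\beta(q)=-\kappa a$. So $\sup_z|\beta(q)|=\kappa a$, and (3.3) follows from (4.1). □

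### 4.3 Proof of Corollary 3.2.

If $a_n^{4/3}\le\gamma\varepsilon_n$, then $a_n\le\gamma^3\varepsilon_n^3/a_n^3$. Theorem 3.1 (a) therefore yields (1.2) with $c=\max(1,\gamma^3)$.

If $a_n^{4/3}$ is not $O(\varepsilon_n)$, then $\varepsilon_n=o(a_n^{4/3})$ along a subsequence. Along it each term of $R_n$ is $o(a_n)$, while $\|\hat g_{SI}-g\|_\infty=(\kappa+o(1))\,a_n$ by (3.3). □

### 4.4 Proof of Theorem 3.3.

The step function $f(x)=\hat g(\lceil Nx\rceil/N)$ agrees with $\hat g$ at $0$ and $1$, and $\Phi(f)$ and $\Psi(f)$ are exactly the averages that define the discrete versions. Hence $\hat g_{I,d}=f_I$, $\hat g_{SI,d}=f_{SI}$ and $\hat g_{SC,d}=f_{SC}$. Since $\|f-g\|_\infty\le\varepsilon+L/N$, the assertion is Theorem 3.1 applied to $f$. □

## 5 References

D. Anevski and A.-L. Fougères (2019). *Limit properties of the monotone rearrangement for density and regression function estimation.* Bernoulli 25, 549–583. arXiv:0710.4617.

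V. Chernozhukov, I. Fernández-Val and A. Galichon (2009). *Improving point and interval estimators of monotone functions by rearrangement.* Biometrika 96, 559–575. arXiv:0806.4730.

M. G. Crandall and L. Tartar (1980). *Some relations between nonexpansive and order preserving mappings.* Proc. Amer. Math. Soc. 78, 385–390.

H. Dette, N. Neumeyer and K. F. Pilz (2006). *A simple nonparametric estimator of a strictly monotone regression function.* Bernoulli 12, 469–490.

T. Luo and W. Wu (2023). *Simultaneous inference for monotone and smoothly time-varying functions under complex temporal dynamics.* arXiv:2310.02177.

N. Neumeyer (2005). *A note on uniform consistency of monotone function estimators.* Technical report, SFB 475, doi:10.17877/DE290R-14495. Journal version: Statist. Probab. Lett. 77 (2007), 693–703.
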